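\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\one}[1]{\mathbf{1}[#1]}
\newcommand{\Gh}{\widehat{G}}
\newcommand{\rej}{\mathsf{rej}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\pos}{pos}

\title{Exactly Learning Any Oblique Forest or Maxout Network\\ From Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

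\begin{abstract}
Sums of axis-parallel decision trees have been known since the 1990s to be learnable from queries in polynomial time. We study the same question for oblique trees, whose nodes test arbitrary halfspaces. We give a deterministic algorithm that exactly learns any sum of oblique trees of depth $D$ from value and equivalence queries, in time polynomial in the dimension, the number of trees, the bit length and $2^D$. Forests of logarithmic depth are therefore PAC learnable with value queries in polynomial time under every distribution. The same algorithm learns any one hidden layer maxout or max-pooling network with pools of size $D$. No general position assumption is made: splits may coincide and trees may cancel. For unrestricted depth we give a quasi-polynomial algorithm, and we show that polynomial time is impossible if local pseudorandom generators with polynomial stretch exist.
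\end{abstract}

\section{Introduction}

A decision tree whose nodes each test one coordinate can be learned from queries in polynomial time \cite{KM93,Bsh95}, and so can a sum of such trees \cite{BK98,BBB00}. In an \emph{oblique} tree \cite{MKS94}, a node may test any halfspace in $\R^d$. We consider the problem of learning oblique forests, meaning sums of oblique trees, as part of the following larger class.

\begin{definition}\label{def:model}
A function $F:\R^d\to\R$ is a \emph{$(k,D)$-polyhedral model} if there are affine functions $A_j$ and nonconstant affine functions $f_{j,i}$ such that
\begin{equation}\label{eq:model}
F(x)=\sum_{j=1}^k A_j(x)\prod_{i=1}^{D_j}\one{f_{j,i}(x)>0},\qquad D_j\le D,
\end{equation}
whenever no $f_{j,i}$ vanishes at $x$. It has \emph{bit length} $L$ if the $f_{j,i}$ have integer coefficients, the $A_j$ have rational coefficients, and all integers involved are at most $2^L$ in absolute value. We take $k,D\ge2$.
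\end{definition}

Each of the following has this form, with a polynomial increase in bit length.
\begin{itemize}
\item A sum of $T$ oblique trees of depth $D$, with constant or affine leaves. There is one term per leaf, so $k\le T2^D$.
\item A maxout network $\sum_{j\le T}c_j\max_{i\le D}\ell_{j,i}(x)$ with $T$ units and affine $\ell_{j,i}$ \cite{GWM13}. There is one term per unit and maximizer, so $k\le TD$. This includes a convolutional ReLU layer followed by max pooling over windows of size $D-1$ and a linear readout.
\item A sum of $T$ ReLU networks of any depth, each with at most $D$ hidden neurons. There is one term per activation pattern, so $k\le T2^D$.
\end{itemize}

We use Angluin's model \cite{Ang88} over rational inputs. A \emph{value query} at $x$ returns $F(x)$. An \emph{equivalence query} submits a program $H$ and returns a point of continuity $x$ of $F$ with $H(x)\ne F(x)$. If there is no such point, $F$ has been \emph{exactly learned}. Thus only points lying exactly on a split are exempt, and for continuous models such as maxout networks no point is exempt. The learner knows $k,D,L$, and the coordinates of the points it receives have at most $L$ bits.

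Far less is known here than in the axis-parallel case. Existing polynomial-time algorithms need constant dimension \cite{BGGM98,BGM98}, or a target that is a polyhedron or a union of disjoint polyhedra \cite{Bau91,KP98}, or a ReLU network that has one hidden layer \cite{CKM21} or is in general position \cite{DG23}. To our knowledge the problem was open even for a single arbitrary tree of logarithmic depth. Our main result solves it for every forest of that depth.

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that exactly learns any $(k,D)$-polyhedral model of bit length $L$ from value and equivalence queries in time $\poly(d,k,L,2^D)$. It makes $O(d^2k3^D)$ equivalence queries.
\end{theorem}

A second algorithm handles models of any depth.

\begin{theorem}\label{thm:deep}
There is a deterministic algorithm that exactly learns any $(k,D)$-polyhedral model of bit length $L$ from value and equivalence queries in time $\poly(d,L)\cdot D^{O(\log k)}$.
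\end{theorem}

Equivalence queries can be simulated by random examples \cite{Ang88}. So for any distribution on the points of continuity of $F$, both algorithms can use examples and value queries to find, with probability $1-\delta$, a hypothesis with $\Pr[H(x)\ne F(x)]\le\epsilon$. The time bounds are multiplied by $\poly(1/\epsilon,\log(1/\delta))$. Even in this PAC setting, Theorem~\ref{thm:deep} cannot be made polynomial.

\begin{theorem}\label{thm:hard}
Suppose that there is a pseudorandom generator in $\mathsf{NC}^0$ with polynomial stretch. Then there is no function $\psi$ for which maxout networks with $T$ units and pools of size $D$ can be PAC learned with value queries in time $\psi(T)\poly(d,D,L)$, even for $\epsilon=1/4$ and $\delta=1/3$. The same holds for sums of $T$ oblique trees with at most $D+1$ leaves each.
\end{theorem}

These questions also arise in model extraction. Attacks on trees have concentrated on axis-parallel splits, using leaf identifiers \cite{TZJ16} or counterfactual explanations \cite{KFV25}. Cryptanalytic attacks on ReLU networks \cite{CJM20} have recently been extended to max pooling \cite{CTG26,LSBP26}. We know of no earlier guarantee for max pooling that holds for every choice of weights.

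\subsection{Our Approach}

We build on the method of Chen, Klivans and Meka \cite{CKM21} for one hidden layer ReLU networks, where each term of \eqref{eq:model} has a single test. They restrict $F$ to a line and take differences of its gradient and bias across the critical points, a technique also used in \cite{MSDH19,CJM20}. Their worst-case guarantee comes from giving up on identifying individual units. A difference records the combined effect of whichever units change state there, and linear regression on the recorded differences produces the hypothesis.

When terms have several tests, the difference across a hyperplane depends on where the line crosses it. It is a function on the hyperplane, which we call a \emph{jump}. A jump is again a polyhedral model, and we can evaluate it by queries on the two sides. This suggests applying the method of \cite{CKM21} recursively, to jumps of jumps. There are three obstacles.
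\begin{enumerate}
\item Critical points can be exponentially close, and their jumps can cancel. No grid search of polynomial size will find them all.
\item The recursion can meet the $D$ hyperplanes of a term in $D!$ orders, which is superpolynomial already at logarithmic depth.
\item For large $D$, even one polyhedron can have exponentially many faces.
\end{enumerate}

For the first, we search on the residual. Along a ray from a counterexample, the errors in our predicted jumps have nonzero sum. Bisection therefore finds a hyperplane with a wrong prediction, and the crossing point is a counterexample one dimension lower (Lemma~\ref{lem:findwall}). A symbolic perturbation separates the critical points, playing the role of the random line in \cite{CKM21}.

For the second, we choose the lines so that each step eliminates one coordinate. Taking a jump then acts on each term as a pivot step of Gaussian elimination. The outcome depends on the set of pivots but not on their order. Consequently the iterated jumps at any stage span a space of dimension at most $k3^D$, whatever cancellations occur (Lemma~\ref{lem:rank}). We keep a basis of each space and fit the other jumps to it.

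For the third, we observe that every hyperplane simplifies something. Among the jump across it and the restrictions to its two sides, one has at most two thirds of the terms (Lemma~\ref{lem:trichotomy}). We do not know which. We try the jump first, and split the domain only if learning the jump takes too many counterexamples.

\subsection{Comparison to Previous Approaches}

The algorithms of \cite{Bau91,KP98,DG23} locate the hyperplanes of the target and then determine how they fit together. For forests, both steps are problematic. Even if all the hyperplanes were given, regression on products of $D$ tests would take time $(kD)^{\Omega(D)}$. Moreover, the hyperplanes need not be detectable.

\begin{example}
Triangulate a polygon with $k+2$ vertices and add up the indicators of the $k$ triangles. This is a sum of trees of depth $3$. The function does not change across any diagonal, and every triangulation gives the same function away from the splits. The same happens when any polyhedral set in $\R^d$ is cut into convex pieces.
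\end{example}

Our algorithms never try to recover the terms. They work only with jumps, which are determined by the function. For ReLU networks, Theorem~\ref{thm:main} is incomparable with the result of \cite{CKM21}. Theirs allows real weights and needs no examples, but is approximate and specific to the Gaussian distribution.

Several of our tools come from earlier work. Iterated jumps appear in the work of Varchenko and Gel'fand on hyperplane arrangements \cite{VG87}. Expanding a function in terms of them is related to signed cone decompositions \cite{Law91} and to linear quantifier elimination \cite{LW93}. The basis update in Section~\ref{sec:shallow} is the one used to learn multiplicity automata \cite{BBB00}. Beimel and Kushilevitz \cite{BK98} learned boxes by combining that update with a binary search for thresholds, and theirs is the closest earlier algorithm. What is new here is the rank bound for oblique splits, together with a search that turns a counterexample point into a counterexample word. The recursion in Section~\ref{sec:deep} resembles that of Ehrenfeucht and Haussler \cite{EH89}, with the jump as a third branch. Theorem~\ref{thm:hard} uses the encoding of local generators from \cite{DV21} and the idea from \cite{AK95} of making the target vanish on invalid queries.

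\begin{remark}
Both kinds of access are needed. Value queries alone cannot efficiently find a tiny simplex, much as they cannot find the narrow bump in \cite{CKM21}. From examples alone, even an intersection of $\omega(1)$ halfspaces is hard to learn, under an assumption on local generators \cite{DV21}.
\end{remark}

\paragraph{Limitations and Societal Impact} Our hypotheses are programs rather than forests or networks. The algorithms need exact answers at points specified to polynomially many bits. For an ensemble they need the numerical score, although for one tree the class label suffices. For a single tree with $s$ leaves and unrestricted depth $D$ we obtain time $\poly(d,L)s^{O(\log D)}$, and we do not know whether polynomial time is possible. For a model owner, the results show that redundant or cancelling trees do not protect a shallow forest whose exact scores are exposed.

\section{Preliminaries}

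\paragraph{Notation} Subspaces, vectors and coefficients are rational. A \emph{form} is a linear functional, and $e_1,\dots,e_n$ is the standard basis of $\R^n$. Tuples of numbers are ordered lexicographically, so a tuple is positive if its first nonzero entry is. We work with homogeneous functions, and return to $F$ in Section~\ref{sec:oracle}.

\subsection{Germs and Cone Functions}

To avoid ties, we evaluate functions at symbolically perturbed points.

\begin{definition}
A \emph{germ} in a subspace $X\subseteq\R^n$ is a list $p=(z_0,\dots,z_r)$ of vectors that span $X$. It represents the curve $p(\varepsilon)=\sum_i\varepsilon^iz_i$ for small $\varepsilon>0$. Linear maps act on germs entrywise. In particular, $f(p)=(f(z_0),\dots,f(z_r))$ for a form $f$. We write $(a,p)$ and $(p,a)$ for the list with a vector $a$ prepended or appended.
\end{definition}

If $f$ is a nonzero form on $X$, then $f(p)\neq0$, and $f(p)$ has the sign of $f(p(\varepsilon))$ for all small $\varepsilon$.

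\begin{definition}
A \emph{term} on $X$ is a function on germs given by $p\mapsto c\prod_{f\in\Phi}\one{f(p)>0}$, where $c\in\Q$ and $\Phi$ is a finite family of nonzero forms on $X$. A \emph{cone function} $g$ is a finite sum of terms. The \emph{forms of $g$} are those in a given representation. An \emph{oracle} for $g$ returns $g(p)$ on input $p$.
\end{definition}

\begin{fact}\label{fact:point}
Given a germ $p$ in $X$ and an integer $B$, one can compute an integer point $z\in X$ such that $f(z)$ and $f(p)$ have the same sign for every form $f$ on $\R^n$ with integer coefficients bounded by $2^B$. The time is polynomial in $B$ and the length of $p$.
\end{fact}

\begin{proof}
Scale $p$ so that its entries are integers, bounded by $2^b$ say. Let $\varepsilon=1/(3n2^{B+b})$ and $z=\varepsilon^{-r}p(\varepsilon)$. If $f(z_i)$ is the first nonzero entry of $f(p)$, it contributes at least $\varepsilon^i$ in absolute value to $f(p(\varepsilon))$. The later entries contribute at most $n2^{B+b}\varepsilon^{i+1}/(1-\varepsilon)\le\varepsilon^i/2$.
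\end{proof}

\subsection{Rays, Critical Points, and Jumps}

Fix a nonzero direction $a\in X$. A \emph{wall} is a form $h$ on $X$ with $h(a)=-1$. Walls correspond bijectively to the hyperplanes of $X$ that do not contain $a$. The line $z+sa$ meets $\ker h$ at $s=h(z)$, that is, at the point
\[
\pi_hz=z+h(z)\,a .
\]
The map $\pi_h$ is the projection onto $\ker h$ along $a$, so it sends germs in $X$ to germs in $\ker h$.

\begin{definition}
The \emph{jump} of a cone function $g$ across a wall $h$ is the function on germs $q$ in $\ker h$ given by $J_hg(q)=g(q,-a)-g(q,a)$.
\end{definition}

\begin{lemma}\label{lem:term}
Let $\tau=c\prod_{f\in\Phi}\one{f>0}$ be a term, and let $\Phi_h$ consist of the multiples of $h$ in $\Phi$. Then
\[
J_h\tau=\eta\, c\prod_{f\in\Phi\setminus\Phi_h}\one{f|_{\ker h}>0}
\]
for some $\eta\in\{0,\pm1\}$, and $\eta=0$ if $\Phi_h$ is empty. Hence $J_hg$ is a cone function whose forms are restrictions of forms of $g$, and it is zero unless $h$ is a multiple of a form of $g$.
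\end{lemma}

\begin{proof}
A form outside $\Phi_h$ is nonzero on $\ker h$, so its sign at $(q,\pm a)$ is its sign at $q$. A form in $\Phi_h$ vanishes on $q$, so its sign is that of $f(\pm a)$. Thus $\eta=\prod_{f\in\Phi_h}\one{f(a)<0}-\prod_{f\in\Phi_h}\one{f(a)>0}$.
\end{proof}

A function can be recovered from its value far along a ray and its jumps at the critical points.

\begin{lemma}\label{lem:sweep}
For every cone function $g$ and germ $p$ in $X$,
\begin{equation}\label{eq:sweep}
g(p)=g(a,p)+\sum_{\text{walls }h}\one{h(p)>0}\,J_hg(\pi_hp).
\end{equation}
\end{lemma}

\begin{proof}
Let $h_1,h_2,\dots$ be the distinct walls that are multiples of forms of $g$. By Lemma~\ref{lem:term}, only these contribute. Take $z=p(\varepsilon)$ with $\varepsilon$ so small that the forms of $g$ and the differences $h_j-h_i$ have the same signs at $z$ as at $p$. Evaluate the formula for $g$ at $z+sa$ for $s\ge0$. This is a step function of $s$, equal to $g(p)$ at $s=0$ and to $g(a,p)$ for large $s$. It can change only at the positive numbers among the $h_i(z)$, and these are distinct.

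We have $h_j\circ\pi_{h_i}=h_j-h_i$, and $f\circ\pi_{h_i}=f$ whenever $f(a)=0$. So each form of $g$ that is not a multiple of $h_i$ has the same nonzero sign at $\pi_{h_i}z$ as at $\pi_{h_i}p$. The values just before and just after $s=h_i(z)$ are therefore $g(\pi_{h_i}p,-a)$ and $g(\pi_{h_i}p,a)$. Summing the differences gives \eqref{eq:sweep}.
\end{proof}

\section{Sums of Cones with Cancellations}

In this section we prove the two structural lemmas behind our algorithms. Neither makes any assumption on how the terms overlap.

\subsection{Iterated Jumps Have Low Rank}

Let $X_t=\spn(e_t,\dots,e_n)$, with $X_{n+1}=\{0\}$. We identify forms on $X_t$ with forms on $\R^n$ that vanish on $e_1,\dots,e_{t-1}$. On $X_t$ we use the direction $a=-e_t$, so the walls are the forms with $h(e_t)=1$. A \emph{letter at position $t$} is such a wall or the symbol $\bot$. For a cone function $g$ on $X_t$ and a germ $q$ in $X_{t+1}$, define
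\[
\partial_\bot g(q)=g(-e_t,q),\qquad \partial_hg(q)=J_hg(\pi_hq).
\]
Here $\pi_hq$ is a germ in $\ker h$, because $\pi_h$ maps $X_{t+1}$ isomorphically onto $\ker h$. If $p$ is a germ in $X_t$ and $\bar p$ is its coordinate projection to $X_{t+1}$, then
\begin{equation}\label{eq:project}
g(-e_t,p)=\partial_\bot g(\bar p),\qquad J_hg(\pi_hp)=\partial_hg(\bar p).
\end{equation}
A \emph{word} of length $t$ is a string $w=h_1\cdots h_t$ with one letter at each position $1,\dots,t$. For $G$ on $\R^n$ we write $\partial_wG=\partial_{h_t}\cdots\partial_{h_1}G$, a function on germs in $X_{t+1}$.

\begin{lemma}\label{lem:rank}
Let $G$ be a sum of $k$ terms on $\R^n$, each having at most $D$ forms, with integer coefficients bounded by $2^L$. For every $0\le t\le n$:
\begin{enumerate}
\item The functions $\partial_wG$ with $|w|=t$ span a space of dimension at most $k3^D$.
\item They are cone functions whose forms all come from one set of at most $k3^D$ forms. Each of these is a multiple of a form with integer coefficients bounded by $(D2^L)^D$.
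\item If $w$ has more than $D$ letters other than $\bot$, then $\partial_wG=0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By linearity it suffices to treat one term $\tau=c\prod_{i\in[D]}\one{f_i>0}$; a term with fewer forms is treated identically. Call $S\subseteq[D]$ \emph{$t$-independent} if the forms $f_s$, $s\in S$, are linearly independent on $\spn(e_1,\dots,e_t)$. For such an $S$ and $i\notin S$, the coset $f_i+\spn(f_s:s\in S)$ contains at most one form that vanishes on $e_1,\dots,e_t$. Denote it by $f_i^{S,t}$ when it exists.

We claim that for $|w|=t$, either $\partial_w\tau=0$ or
\begin{equation}\label{eq:normal}
\partial_w\tau=\pm c\prod_{i\in I}\one{f_i^{S,t}>0},
\end{equation}
where $S,I\subseteq[D]$ are disjoint, $S$ is $t$-independent, and $|S|$ is the number of letters of $w$ other than $\bot$. For $t=0$ take $S=\emptyset$ and $I=[D]$. Suppose \eqref{eq:normal} holds for $w$, and append a letter.

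If the letter is $\bot$, every factor whose form is nonzero at $e_{t+1}$ becomes the constant $0$ or $1$. Each remaining form vanishes at $e_{t+1}$ and so equals $f_i^{S,t+1}$. The set $S$ is still independent.

If the letter is a wall $h$, then by Lemma~\ref{lem:term} the result is zero unless $h$ is a multiple of $f_s^{S,t}$ for some $s\in I$. This form vanishes on $e_1,\dots,e_t$ but not on $e_{t+1}$, so $S'=S\cup\{s\}$ is $(t+1)$-independent. The factors whose forms are multiples of $h$ disappear. Every other form $f=f_i^{S,t}$ is replaced by $f\circ\pi_h=f-f(e_{t+1})h$. This is nonzero, vanishes on $e_1,\dots,e_{t+1}$, and lies in $f_i+\spn(f_{s'}:s'\in S')$. So it equals $f_i^{S',t+1}$, which proves the claim.

There are $3^D$ disjoint pairs $(S,I)$, and fewer pairs $(S,i)$ with $i\notin S$. This gives parts 1 and 3 and the count in part 2. Finally, choose $|S|$ of the first $t$ coordinates on which the forms $f_s$, $s\in S$, are independent. By Cramer's rule, each coefficient of $f_i^{S,t}$ is a minor of order $|S|+1\le D$ of the coefficient matrix of $\tau$, divided by one fixed minor of order $|S|$. The numerators are at most $D!\,2^{LD}$ in absolute value.
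\end{proof}

\subsection{Cutting Along a Hyperplane}

A \emph{region} of $X$ is a nonempty set $K$ defined by one or more strict inequalities $f>0$, where the $f$ are finitely many forms. A germ lies in $K$ if it satisfies these inequalities. With $D$ fixed, let $\size(g,K)$ be the least number of terms, each with at most $D$ forms, whose sum agrees with $g$ at all germs in $K$. A wall $h$ \emph{cuts} $K$ if $\ker h$ meets $K$. In that case $K^0=K\cap\ker h$ is a region of $\ker h$, and $K^\pm=K\cap\{\pm h>0\}$ are regions of $X$.

\begin{lemma}\label{lem:trichotomy}
Suppose $g$ agrees on $K$ with a sum of $\kappa$ terms, each with at most $D$ forms. Let $h$ cut $K$, and let $\kappa_h$ be the number of these terms that contain a multiple of $h$. Then $\size(J_hg,K^0)\le\kappa_h$, and
\[
\size(J_hg,K^0)+\size(g,K^+)+\size(g,K^-)\le2\kappa .
\]
\end{lemma}

\begin{proof}
If $q$ lies in $K^0$, then $(q,\pm a)$ lie in $K$. So the jump on $K^0$ can be computed from the $\kappa$ given terms, and the first bound follows from Lemma~\ref{lem:term}. Let $\kappa_+$ and $\kappa_-$ count the terms containing a positive and a negative multiple of $h$, respectively. The former vanish on $K^-$ and the latter on $K^+$. The three sizes are thus at most $\kappa_++\kappa_-$, $\kappa-\kappa_-$ and $\kappa-\kappa_+$.
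\end{proof}

\section{Algorithms for Learning from Queries}

Section~\ref{sec:oracle} reduces the problem to learning cone functions, and Section~\ref{sec:search} gives the line search that both algorithms use. Sections~\ref{sec:shallow} and~\ref{sec:deep} prove Theorems~\ref{thm:main} and~\ref{thm:deep}.

\subsection{From Value Queries to Germ Oracles}\label{sec:oracle}

Let $n=d+1$ and $\tilde x=(x,1)$. Write $A_j(x)=\sum_{l\le n}A_{j,l}\tilde x_l$, and let $\tilde f_{j,i}$ be the form with $\tilde f_{j,i}(\tilde x)=f_{j,i}(x)$. Let $\zeta$ be the last coordinate form on $\R^n$. For $l\in[n]$ define the cone function
\[
G_l=\sum_{j=1}^kA_{j,l}\,\one{\zeta>0}\prod_i\one{\tilde f_{j,i}>0}.
\]
Together, these functions give the gradient and bias of $F$ on each of its pieces.

\begin{lemma}\label{lem:oracle}
For any germ $p$ in $\R^n$, the values $G_1(p),\dots,G_n(p)$ can be computed in polynomial time with $d+1$ value queries to $F$.
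\end{lemma}

\begin{proof}
Let $z$ be the integer point from Fact~\ref{fact:point} with $B=L$. If $\zeta(z)<0$, all the values are zero. Otherwise define $x$ by $\tilde x=z/\zeta(z)$. Each $f_{j,i}(x)$ has the sign of $\tilde f_{j,i}(p)$ and absolute value at least $1/\zeta(z)$. No sign changes if one coordinate of $x$ is increased by $2^{-L-1}/\zeta(z)$. At $x$ and these $d$ neighbors, $F$ therefore equals the affine function with coefficients $G_l(p)$, and finite differences recover them.
\end{proof}

Let $p_x=(\tilde x,e_1,\dots,e_d)$. If $F$ is continuous at $x$, then
\[
F(x)=\lim_{\varepsilon\to0^+}F\big(x+(\varepsilon,\varepsilon^2,\dots,\varepsilon^d)\big)=\sum_lG_l(p_x)\,\tilde x_l .
\]
We keep a hypothesis $H_l$ for each $G_l$ and submit the program $x\mapsto\sum_lH_l(p_x)\tilde x_l$. A counterexample $x$ yields an index $l$ with $H_l(p_x)\ne G_l(p_x)$, which we find using Lemma~\ref{lem:oracle}.

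From now on, $G$ is one of the $G_l$, and we rename $D+1$ as $D$. Thus $G$ satisfies the hypothesis of Lemma~\ref{lem:rank} and has $\zeta$ among its forms. It suffices to give a \emph{learner} for $G$. This is a procedure that has an oracle for $G$, keeps a hypothesis $H$ on the germs in $\{\zeta>0\}$, and updates it when given a germ with $H(p)\ne G(p)$. We must bound the number of such counterexamples and the time to update and evaluate $H$.

\subsection{Line Search on the Residual}\label{sec:search}

Suppose we have predicted the jumps in \eqref{eq:sweep}, and their total is wrong. The next lemma finds a wall at which the prediction is wrong, even if that wall has never been seen.

\begin{lemma}\label{lem:findwall}
Let $g$ be a cone function on $X\subseteq\R^n$ whose forms are multiples of restrictions of integer forms with coefficients bounded by $2^B$. Suppose we are given $B$, an oracle for $g$, a direction $a$, a germ $p$, and a finitely supported family of numbers $c_h$, indexed by walls, such that
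\[
g(p)\ne g(a,p)+\sum_h\one{h(p)>0}\,c_h .
\]
Then {\sc FindWall} returns a wall $h$ with $h(p)>0$ and $J_hg(\pi_hp)\ne c_h$. Its running time is polynomial in $n$, $B$, and the lengths of its input and of the oracle's answers.
\end{lemma}

\begin{proof}
Write $p=(z_0,\dots,z_r)$. Define the residuals and their tail sums by
\[
\rho_h=\one{h(p)>0}\big(J_hg(\pi_hp)-c_h\big),\qquad R(\sigma)=\sum_{h:\,h(p)>\sigma}\rho_h\quad(\sigma\in\Q^{r+1}).
\]
By Lemma~\ref{lem:sweep}, $\sum_h\rho_h\ne0$.

We first show how to evaluate $R$. Consider the germ $p^\sigma=(z_0+\sigma_0a,\dots,z_r+\sigma_ra,a)$. For any wall $h$, the tuple $h(p^\sigma)=(h(p)-\sigma,-1)$ is positive exactly when $h(p)>\sigma$. Also $\pi_hp^\sigma=(\pi_hp,0)$ and $g(a,p^\sigma)=g(a,p)$. So for $\sigma\ge0$, Lemma~\ref{lem:sweep} gives
\[
R(\sigma)=g(p^\sigma)-g(a,p)-\sum_{h:\,h(p)>\sigma}c_h ,
\]
which costs two oracle calls. For $\sigma<0$ we have $R(\sigma)=R(0)$.

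If $\rho_h\ne0$, then either $c_h\neq0$, or $h=-f/f(a)$ on $X$ for an integer form $f$ with coefficients bounded by $2^B$. We can therefore compute an integer $N$, of polynomial bit length, that exceeds the absolute values of the numerators and denominators of all entries of $h(p)$ for all such $h$.

Let $\lambda\in\Q^i$ and $u<v$. Since these entries are less than $N$,
\[
R(\lambda,u,N,\dots,N)-R(\lambda,v,N,\dots,N)
\]
is the sum of $\rho_h$ over the walls for which $h(p)$ begins with $\lambda$ and $h(z_i)\in(u,v]$. Call this the \emph{mass} of $(u,v]$ after $\lambda$.

At the start of each round of Algorithm~\ref{alg:findwall}, the walls whose tuples begin with $\lambda$ have nonzero total residual. Hence $(-N,N]$ has nonzero mass, and so does one half of any interval of nonzero mass. Distinct fractions with denominators below $N$ differ by more than $N^{-2}$. The final interval thus contains exactly one of them, and it carries all the mass, which preserves the invariant. It is the closest such fraction to the midpoint, so continued fractions find it in polynomial time \cite[Section 5.1]{GLS88}.

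Since $p$ spans $X$, the final tuple $\lambda$ determines a single form $h$ by a linear system. By the invariant, $h$ is a wall with $\rho_h\ne0$.
\end{proof}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{FindWall}$(g,a,p,c)$}\label{alg:findwall}
\KwIn{Data as in Lemma~\ref{lem:findwall}}
\KwOut{A wall $h$ with $h(p)>0$ and $J_hg(\pi_hp)\ne c_h$}
$\lambda\gets$ the empty tuple.\;
\For{$i=0,\dots,r$}{
 Bisect $(-N,N]$ repeatedly, keeping a half with nonzero mass after $\lambda$, until the length is at most $N^{-2}$.\;
 Append to $\lambda$ the fraction in this interval whose denominator is below $N$.\;
}
\Return{the form $h$ on $X$ with $h(p)=\lambda$}
\end{algorithm}

\subsection{Linear Algebra Over Iterated Jumps}\label{sec:shallow}

By Section~\ref{sec:oracle}, the following statement implies Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:shallow}
There is a learner for $G$ that receives at most $2nk3^D$ counterexamples. Updating or evaluating its hypothesis takes time polynomial in $n,k,L,2^D$ and the length of the germ.
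\end{theorem}

For a word $w$ of length $n$, the function $\partial_wG$ is a number, which we denote by $\Gh(w)$. For a list $U$ of words of length $t$ and a list $V$ of \emph{suffixes}, meaning strings of letters at positions $t+1,\dots,n$, let $\Gh(U,V)$ be the matrix with entries $\Gh(uv)$.

For each $t\in[n]$ the learner keeps a finite set $\Gamma_t$ of letters at position $t$, initially $\{\bot\}$. It also keeps lists $U_t,V_t$ of equal size, initially empty, such that $C_t=\Gh(U_t,V_t)$ is invertible. The list $U_0$ consists of the empty word. For $h\in\Gamma_t$ put
\[
M_{t,h}=\Gh(U_{t-1}h,V_t)\,C_t^{-1},\qquad
M_t(p)=M_{t,\bot}+\sum_{h\in\Gamma_t\setminus\{\bot\}}\one{h(p)>0}\,M_{t,h},
\]
where $U_{t-1}h$ is obtained by appending $h$ to each word. Row $u$ of $M_{t,h}$ holds the coefficients that fit $\partial_{uh}G$ to the jumps indexed by $U_t$. With $\beta=(\Gh(u))_{u\in U_n}$ as a column vector, the hypothesis is
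\[
H(p)=M_1(p)M_2(p)\cdots M_n(p)\,\beta .
\]
A matrix product with an inner dimension of zero is the zero matrix, so initially $H=0$.

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{UpdateBasis}$(p)$}\label{alg:basis}
\KwIn{A germ $p$ with $H(p)\ne G(p)$; $p_t$ denotes its coordinate projection to $X_t$}
$g\gets G$ and $\alpha_0\gets1$.\;
\For{$t=1,\dots,n$}{
 $c_h\gets\alpha_{t-1}M_{t,h}M_{t+1}(p)\cdots M_n(p)\beta$ for $h\in\Gamma_t$, and $c_h\gets0$ otherwise.\;
 \leIf{$g(-e_t,p_t)\ne c_\bot$}{$h_t\gets\bot$}{$h_t\gets\textsc{FindWall}(g,-e_t,p_t,c)$}
 \lIf{$h_t\notin\Gamma_t$}{add $h_t$ to $\Gamma_t$ and stop}
 $g\gets\partial_{h_t}g$ and $\alpha_t\gets\alpha_{t-1}M_{t,h_t}$.\;
}
Find $t$ and $u\in U_{t-1}$ such that appending $uh_t$ to $U_t$ and $h_{t+1}\cdots h_n$ to $V_t$ leaves $C_t$ invertible, and append them.\label{step:grow}\;
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:shallow}]
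We show that at the start of iteration $t$ of Algorithm~\ref{alg:basis},
\[
g(p_t)\ne\alpha_{t-1}M_t(p)\cdots M_n(p)\beta .
\]
This holds for $t=1$. The right side equals $c_\bot+\sum_{h\ne\bot}\one{h(p_t)>0}c_h$. So either $g(-e_t,p_t)\ne c_\bot$, or the hypothesis of Lemma~\ref{lem:findwall} holds. In both cases \eqref{eq:project} gives $\partial_{h_t}g(p_{t+1})\ne c_{h_t}$. If $h_t\in\Gamma_t$, this is the invariant for $t+1$.

If $h_t\notin\Gamma_t$, then $c_{h_t}=0$, so $J_{h_t}g\ne0$ and $h_t$ is a multiple of a form of $g$. By part 2 of Lemma~\ref{lem:rank}, at most $k3^D$ letters are ever added to each $\Gamma_t$.

Now suppose the loop finishes with the word $w=h_1\cdots h_n$, so that $\Gh(w)\ne\alpha_n\beta$. Let $v_t=h_{t+1}\cdots h_n$ and $y_t=\alpha_t\Gh(U_t,v_t)$. Then $y_0=\Gh(w)$ and $y_n=\alpha_n\beta$, so for some $t$,
\[
0\ne y_{t-1}-y_t=\alpha_{t-1}\Big(\Gh(U_{t-1}h_t,v_t)-\Gh(U_{t-1}h_t,V_t)\,C_t^{-1}\,\Gh(U_t,v_t)\Big).
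\]
The vector in parentheses has a nonzero entry, say at $u\in U_{t-1}$. That entry is the Schur complement of $C_t$ in the matrix obtained by adding row $uh_t$ and column $v_t$. The enlarged matrix is therefore invertible, and Step~\ref{step:grow} succeeds.

The rows of $C_t$ are the images of the functions $\partial_uG$, $u\in U_t$, under a linear map. Hence $|U_t|\le k3^D$ by part 1 of Lemma~\ref{lem:rank}. Every counterexample enlarges some $\Gamma_t$ or some $U_t$, so there are at most $2nk3^D$ of them.

For the running time, we need oracles for the functions $\partial_wG$. If $w$ has more than $D$ letters other than $\bot$, we answer $0$ by part 3 of Lemma~\ref{lem:rank}. Otherwise, unwinding the definitions writes $\partial_wG(q)$ as a signed sum of at most $2^D$ values of $G$. The germs involved arise from $q$ by adding at most $n$ vectors and applying at most $D$ maps $\pi_h$. By part 2, all letters have polynomial bit length, so these germs do too, and {\sc FindWall} can use $B=O(D(L+\log D))$. By \eqref{eq:normal}, each oracle answer is a signed sum of some of the $k$ coefficients of $G$. All remaining work is linear algebra on matrices of polynomial size with such entries.
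\end{proof}

\subsection{Models of Arbitrary Depth}\label{sec:deep}

By Section~\ref{sec:oracle}, the following statement implies Theorem~\ref{thm:deep}.

\begin{theorem}\label{thm:recursive}
There is a learner for $G$ that receives $D^{O(\log k)}$ counterexamples. Updating or evaluating its hypothesis takes time $D^{O(\log k)}$ times a polynomial in $n$, $L$ and the length of the germ.
\end{theorem}

The learner is recursive. A \emph{task} is a triple $(X,K,g)$. Here $X$ is $\R^n$ or an intersection of kernels of forms of $G$. The region $K\subseteq X$ is defined by multiples of restrictions of forms of $G$. The function $g$ is a cone function on $X$, given by an oracle, whose forms are restrictions of forms of $G$. A learner for the task predicts $g$ on germs in $K$. It has a \emph{level} $i\ge0$, and it may respond to a counterexample by \emph{resigning}, after which it is discarded.

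Put $\Lambda=11D^2$. A learner of level $i$ resigns on its $\Lambda^i$-th counterexample, if it has not done so earlier. A learner of level $0$ predicts $0$, and so it resigns on its first counterexample.

A learner of level $i\ge1$ partitions the germs in $K$ among an \emph{active region} $K'$, initially $K$, and some \emph{retired regions}. Each retired region has its own learner of level $i-1$, which supplies the predictions there. On $K'$ the learner alternates between two kinds of phase, starting with a sweep.

\begin{itemize}
\item A \emph{sweep} fixes a point $a\in K'$ at which no form of $g$ vanishes. Then $g(a,p)$ is a constant $\gamma$, found by one oracle call. Each wall $h$ has a \emph{child} learner for $(\ker h,\,K'\cap\ker h,\,J_hg)$, with hypothesis $H_h$. All children start at level $0$, and these need not be stored. The prediction at a germ $p$ in $K'$ is
\[
\gamma+\sum_{h:\,h(p)>0}H_h(\pi_hp).
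\]
\item A \emph{split} on a wall $h$ that cuts $K'$ runs two learners of level $i-1$, for the tasks $(X,K'\cap\{\pm h>0\},g)$. Each predicts on its own side.
\end{itemize}

\begin{algorithm}[ht]
\DontPrintSemicolon
\caption{\textsc{UpdateRegions}$(p)$, for a learner of level $i\ge1$}\label{alg:regions}
\KwIn{A counterexample $p$ in $K$}
\lIf{this is counterexample number $\Lambda^i$}{resign}
\uIf{$p$ lies in a retired region}{
 Pass $p$ to that region's learner. If it resigns, resign.\;
}
\uElseIf{the phase is a sweep}{
 $h\gets\textsc{FindWall}(g,a,p,c)$, where $c_{h'}=H_{h'}(\pi_{h'}p)$ if $h'(p)>0$ and $c_{h'}=0$ otherwise.\;
 Pass $\pi_hp$ to the child of $h$, and let $j$ be the child's level.\;
 If it resigns and $j<i-1$, replace it by a new learner of level $j+1$.\;
 If it resigns and $j=i-1$, discard all children and start a split on $h$.\;
}
\Else{
 Pass $p$ to the learner for its side. If that learner resigns, retire the other side with its learner, make the side of $p$ the active region, and start a sweep.\;
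}
\end{algorithm}

Algorithm~\ref{alg:regions} gives the update, and we check that it is well defined. Suppose $p$ lies in $K'$ and $h(p)>0$. Every form $f$ defining $K'$ satisfies $f(\pi_hp)=f(p)+f(a)h(p)>0$. So $h$ cuts $K'$, and $\pi_hp$ lies in the child's region. By Lemma~\ref{lem:findwall}, the germ passed to a child is a counterexample to that child. A child of positive level is created only after $J_hg$ has been found to be nonzero. In that case $h$ is a multiple of a form of $g$, so the child's triple is a task.

\begin{lemma}\label{lem:resign}
If $\size(g,K)<(3/2)^i$, then a learner of level $i$ for $(X,K,g)$ never resigns.
\end{lemma}

\begin{proof}
We use induction on $i$. For $i=0$, the function $g$ vanishes on $K$ and there is no counterexample.

For $i\ge1$, fix a representation of $g$ on $K$ by $\kappa<(3/2)^i$ terms. It remains valid on every active region. Define $\kappa_h$ as in Lemma~\ref{lem:trichotomy}. This number depends only on $\ker h$, and its sum over all hyperplanes of $X$ is at most $\kappa D$. If the child of $h$ resigns at level $j$, then induction and Lemma~\ref{lem:trichotomy} give $\kappa_h\ge(3/2)^j$. Fewer than $D(3/2)^{i-j}$ hyperplanes satisfy this inequality.

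A retired learner never resigns. If one did, then for some region and wall, learners of level $i-1$ would have resigned on the jump and on both sides. By induction the three sizes would sum to at least $3(3/2)^{i-1}>2\kappa$, contradicting Lemma~\ref{lem:trichotomy}.

It remains to count counterexamples. A child of level $0$ that receives one resigns, and a child of level $j\ge1$ exists only if its predecessor of level $j-1$ resigned. So in one sweep, fewer than $D(3/2)^{i-j+1}$ children of level $j$ receive any counterexample, and each receives at most $\Lambda^j$. The children of one sweep thus receive at most
\[
\sum_{j=0}^{i-1}D(3/2)^{i-j+1}\Lambda^j\le\frac94D\Lambda^{i-1}\sum_{u\ge0}\Big(\frac3{2\Lambda}\Big)^u\le3D\Lambda^{i-1}
\]
counterexamples in total.

A split on $h$ requires $\kappa_h\ge(3/2)^{i-1}$, and after the split $\ker h$ no longer meets the active region. Hence there are fewer than $3D/2$ splits and fewer than $3D/2+1$ sweeps. The two learners of a split receive at most $\Lambda^{i-1}$ counterexamples each, including any after retirement. The total is less than
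\[
(3D/2+1)\cdot3D\Lambda^{i-1}+3D\Lambda^{i-1}\le10.5D^2\Lambda^{i-1}.
\]
This leaves room for one more counterexample without reaching $\Lambda^i$, since $0.5D^2\Lambda^{i-1}\ge2$. So the counter never causes a resignation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recursive}]
Run a learner of level $i=\lfloor\log_{3/2}k\rfloor+1$ on $(\R^n,\{\zeta>0\},G)$. By Lemma~\ref{lem:resign} it never resigns, so it receives fewer than $\Lambda^i=D^{O(\log k)}$ counterexamples. Each travels down one chain of at most $i+1$ nested learners and creates $O(i)$ new ones. Thus $D^{O(\log k)}$ learners are stored, and evaluating a hypothesis visits each at most once. An oracle call in any task unwinds to at most $2^i=\poly(k)$ calls to $G$.

Finally we bound the bit lengths. Store each subspace $X$ by its reduced echelon basis. This has $\poly(n,L)$ bits, because $X$ is an intersection of kernels of forms of $G$. Store each inequality of a region as a primitive integer vector in this basis. It too has $\poly(n,L)$ bits, because it is proportional to the restriction of a form of $G$.

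To start a sweep, use linear programming to find $a_0\in K'$ with $\poly(n,L)$ bits. Apply Fact~\ref{fact:point}, with $B=L$, to the germ formed by $a_0$ followed by the basis of $X$. The resulting point $a$ lies in $K'$, and no form of $g$ vanishes there. So $a$, the stored walls and the maps $\pi_h$ all have $\poly(n,L)$ bits, regardless of the depth of nesting. A germ passed down a chain undergoes at most $i$ such maps, and a query passed up gains at most $i$ such vectors. Both keep polynomial length, and {\sc FindWall} can always use $B=L$.
\end{proof}

\section{Hardness at Large Depth}

In this section we prove Theorem~\ref{thm:hard}. We use the following form of its hypothesis.

\begin{assumption}\label{as:prg}
For some constant $\ell$ there are maps $\{0,1\}^m\to\{0,1\}^{m^2}$ that are pseudorandom against polynomial-size circuits, with negligible advantage, and in each of which every output bit is the same predicate applied to some $\ell$ seed bits.
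\end{assumption}

Any generator in $\mathsf{NC}^0$ with stretch $m^{1+\Omega(1)}$ gives this. Compose it with itself until the stretch exceeds $m^3$, and keep $m^2$ outputs that share a predicate. See \cite{Gol00,AR16} for candidates and \cite{JLS21} for the use of such generators in cryptography.

\subsection{Encoding a Generator}

Fix a constant $c$. View the output as $m$ new seeds, iterate $c$ times as in \cite{GGM86}, and keep the first bit of each final seed. By a hybrid argument, the resulting string $y=(y_j)_{j\in[m]^c}$ is pseudorandom. If $s$ is the seed, then $y_j=P(s_{\pos(j)})$ for one predicate $P$ on $t=\ell^c$ bits. The positions $\pos(j)\in[m]^t$ are computed by a constant number of lookups in a table with $m^2$ rows. Hence a circuit with $O_c(m^3)$ binary gates checks whether a tuple $(j,i)\in[m]^{c+t}$ satisfies $i=\pos(j)$.

\begin{lemma}\label{lem:encode}
There are $d=O_c(m^3)$, efficiently computable points $x^{(j)}\in\mathbb{Z}^d$ with $O(d)$ bits per coordinate, and functions $F_y,F'_y:\R^d\to[0,1]$ for every $y\in\{0,1\}^{[m]^c}$, such that:
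\begin{enumerate}
\item Both functions can be evaluated in polynomial time by reading at most one bit of $y$.
\item Both are continuous at $x^{(j)}$ and equal $y_j$ there.
\item If $y$ is an output of the generator, then $F_y$ is a maxout network with at most $T=2^{2t+c+1}$ units and pools of size $O_c(m^3)$. Likewise $F'_y$ is a signed sum of at most $T$ indicators of polyhedra, each given by $O_c(m^3)$ inequalities. All coefficients are integers bounded by $2$.
\end{enumerate}
\end{lemma}

\begin{proof}
We index coordinates by \emph{variables}. There are $c+t$ blocks of $m$ selector variables, one block for each entry of the tuple. There is a variable $(\omega,b)$ for each wire $\omega$ of the circuit and each bit $b$, and a final variable $\rej$. Introduce the following rules $u,v\to w$, where a rule with one premise has $u=v$:
\begin{itemize}
\item a selector implies the values of the input wires that encode its entry;
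\item values of the two inputs of a gate imply the corresponding value of its output;
\item the output value $0$ implies $\rej$, and so do any two distinct selectors in one block.
\end{itemize}
There are $O_c(m^3)$ rules. Number the variables $1,\dots,d$ so that premises precede conclusions. Suppose a set of variables is closed under the rules, omits $\rej$, and meets every block. Then it has exactly one selector per block, and these spell a tuple $(j,\pos(j))$.

Let $\theta(x)$ be the maximum of $0$, $x_\rej$, and $x_u+x_v-x_w$ over all rules. Put $Z(x)=\{v:x_v>\theta(x)\}$. This set omits $\rej$. It is also closed, since $x_u,x_v>\theta(x)$ implies $x_w\ge x_u+x_v-\theta(x)>\theta(x)$. If $Z(x)$ misses a block, set $F_y(x)=F'_y(x)=0$. Otherwise it spells a tuple $(j,\pos(j))$, with selectors $v_1,\dots,v_{c+t}$, and we set
\[
F_y(x)=y_j\cdot\min\big\{1,\ \min_bx_{v_b}-\theta(x)\big\},\qquad F'_y(x)=y_j\cdot\one{\theta(x)=0}.
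\]
Part 1 follows.

For part 2, let $Z_j$ consist of the selectors of $(j,\pos(j))$ and the true values of all wires on that input. It is closed and omits $\rej$. Set $x^{(j)}_v=3^v-3^{d+1}\one{v\notin Z_j}$. The coordinates in $Z_j$ are at least $3$, and the others are negative. Every rule satisfies $x_u+x_v<x_w$ at this point, because $3^u+3^v<3^w$ and a conclusion outside $Z_j$ has a premise outside $Z_j$. So $\theta=0$ and $Z=Z_j$ near $x^{(j)}$, and both functions equal $y_j$ there.

For part 3, let $s$ be the seed and let $\xi\in\{0,1\}^t$. For $b\le c$, let $S_{b,\xi}$ be all of block $b$. For $b>c$, let it consist of the selectors $i$ in block $b$ with $s_i=\xi_{b-c}$. Put $B_{0,\xi}=\theta+1$ and $B_{b,\xi}=\max(\{\theta\}\cup\{x_v:v\in S_{b,\xi}\})$. The set $Z(x)$ meets every $S_{b,\xi}$ exactly when it spells a tuple with $s_{\pos(j)}=\xi$. Hence
\[
F_y=\sum_{\xi\in P^{-1}(1)}\Big(\min_{0\le b\le c+t}B_{b,\xi}-\theta\Big),\qquad
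F'_y=\sum_{\xi\in P^{-1}(1)}\one{\theta=0}\prod_{b=1}^{c+t}\Big(1-\prod_{v\in S_{b,\xi}}\one{x_v\le0}\Big).
\]
The functions $\theta$ and $B_{b,\xi}$ are maxima of affine functions. The identity $\min_bB_b=\sum_{I\ne\emptyset}(-1)^{|I|+1}\max_{b\in I}B_b$ therefore writes $F_y$ as the required network. The set $\{\theta=0\}$ is a polyhedron, so expanding the product over $b$ gives the claim for $F'_y$.
\end{proof}

\subsection{From a Learner to a Distinguisher}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The indicator of a polyhedron with $D$ inequalities is an oblique tree with $D+1$ leaves, so Lemma~\ref{lem:encode} covers both classes. Suppose a learner for one of them runs, and evaluates its hypothesis, in time $\psi(T)(dDL)^C$ for an integer $C$. Take $c=9C+1$. Then $T$ is a constant, and on the instances of Lemma~\ref{lem:encode} the time bound is $O(m^{9C})=o(m^c)$.

Given a string $y$, run the learner on $F_y$ or $F'_y$, with examples drawn uniformly from the points $x^{(j)}$. Cut off the learner, and each evaluation of its hypothesis $H$, at the time bound. Accept if $H(x^{(j)})=y_j$ for at least three quarters of the indices $j$. This test takes time polynomial in $m$.

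If $y$ comes from the generator, the test accepts with probability at least $2/3$. If $y$ is uniform, the simulation of the learner reads only $o(m^c)$ bits, and the unread bits are uniform given $H$. By Hoeffding's inequality, the test then accepts with probability $o(1)$. This contradicts Assumption~\ref{as:prg}.
\end{proof}

\begin{remark}
A stronger assumption gives the order of the exponent in Theorem~\ref{thm:deep}. Suppose that for every large constant $t$ there is a generator $y_j=P(s_{\pos(j)})$ of locality $t$ with $m^{\Omega(t)}$ outputs, where $\pos$ has circuits of size $O_t(m^{C_0})$ for a fixed $C_0$. Expander-based candidates of this kind are studied in \cite{AR16}. Then $F'_y$ has $k=2^{O(t)}$ terms, and the same proof shows that learning it takes time $D^{\Omega(\log k)}$.
\end{remark}

\end{document}
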